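\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,a4wide}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{rem}{Remark}[section]
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\osc}{osc}
\DeclareMathOperator{\diag}{diag}
\newcommand{\bB}{\mathbf B}
\newcommand{\bF}{\mathbf F}
\newcommand{\bT}{\mathbf T}
\newcommand{\gS}{\boldsymbol\Sigma}
\newcommand{\cH}{\mathcal H}
\newcommand{\cT}{\mathcal T}
\newcommand{\rE}{\mathrm E}
\newcommand{\rP}{\mathrm P}
\newcommand{\prf}{\noindent{\bf Proof.} }
\newcommand{\eprf}{\hspace*{\fill}$\blacksquare$\medskip}

\begin{document}

\begin{center}
{\bf\Large Bulk regularity of spherical integrals at arbitrary bounded coupling and its applications to general Fisher matrices and several-matrix models}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
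\end{center}

\centerline{\bf Abstract}

Two high-dimensional covariance matrices are usually compared through a few linear statistics of the roots of a Fisher matrix. What else the roots reveal is governed by a spherical integral with two arguments of full rank. This paper studies such integrals, real and complex, without assuming that the coupling is small. The first main result is deterministic. Let both $N\times N$ arguments be bounded, and set aside a suitable, arbitrarily small fraction of the eigenvalues of one of them. Up to a relative error below any prescribed power of $N$, the other eigenvalues enter the integral only through $O(\log N)$ block endpoints and power sums. For Fisher matrices with an independent Wishart denominator, this gives one statistic that is approximately sufficient for all bounded alternatives, local or not. The second main result concerns random matrices whose spectrum stays well inside a bounded interval, and whose log-density, divided by $N$, has there a gradient that is bounded and Lipschitz in the spectral norm. If the spectral distribution has a non-random limit $\mu$, the eigenvalues converge to the sine process at $\mu$-almost every fixed energy. Under these confinement and convergence conditions, bulk universality follows for all polynomial several-matrix models, with no convexity or small-coupling assumption.

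\section{Introduction}

Let $\bB_1$ and $\bB_2$ be the sample covariance matrices of two independent $p$-dimensional samples, with sizes $n_1,n_2$ and population covariance matrices $\gS_1,\gS_2$. An affine invariant procedure based on them is a function of the roots $\lambda_i$ of the Fisher matrix
\[
\bF=\bB_1\bB_2^{-1}.
\]
Most procedures in use depend only on linear spectral statistics (LSS) $\sum_if(\lambda_i)$. Building on \cite{BS04,Z12}, Zheng, Bai and Yao \cite{ZBY} proved a CLT for these statistics when $\gS_1\ne\gS_2$, and derived power functions and confidence intervals from it. Two questions remain. How much information is lost by using such statistics? And what do the roots look like on the scales that these statistics do not see?

Both questions lead to the joint density of James \cite{James}, which is built from the spherical integral
\begin{equation}\label{sph}
I_N(A,x)=\int\exp\Big\{\frac{\beta N}{2}\tr\big(AU\diag(x)U^*\big)\Big\}\,dU .
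\end{equation}
Here $dU$ is the Haar probability measure on the orthogonal group ($\beta=1$) or the unitary group ($\beta=2$). For a weak rank-one departure from the null hypothesis, the integral can be evaluated, and the log-likelihood ratio is asymptotically an LSS \cite{OMH,JO}. For a general population spectrum, Dobriban \cite{Dob} found the best test among LSS, thereby avoiding the density. At full rank, Guionnet and Zeitouni \cite{GZ} determined $\log I_N$ up to $o(N^2)$; see \cite{MM} for the computation of their limit. A comparison of likelihoods, however, needs an error $o(1)$. Finer expansions are available when the coupling, that is, the product of the norms of the two arguments, is small \cite{CGM,FG,Nov}.

Small coupling also limits what is known about local statistics. Bulk universality holds for one-matrix models \cite{BEY,BFG}, deformed Wigner matrices \cite{LSSY} and Dyson Brownian motion \cite{LSY}. Riemann--Hilbert methods cover particular complex models with an external source or with two matrices \cite{BDK,DKM}. For general interactions the closest work is that of Figalli and Guionnet \cite{FG}. They prove universality, for gaps and after averaging over the energy, for small perturbations of independent matrices with convex potentials.

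This paper obtains two results at arbitrary bounded coupling. Theorem~\ref{T1} shows that, wherever the coordinates of $x$ are not sparse, the integral \eqref{sph} depends on them only through a few power sums, up to an exponentially small error. The statement holds for every $x$, typical or not, and needs no limiting spectrum. It yields the approximate sufficiency in Theorem~\ref{T2}, for Fisher matrices with a Wishart denominator. Theorem~\ref{T3} proves fixed-energy bulk universality for matrix densities with a bounded Lipschitz score, provided that the spectrum is confined and its distribution converges. It thus removes the smallness and convexity assumptions from the bulk problem for the Gibbs measures of \cite{FG}.

Both proofs rest on one lemma. Write the score matrix in the basis of eigenvectors, and restrict it to smaller and smaller groups of neighbouring eigenvalues. At each step the length of its spectrum shrinks by a fixed factor, up to a small error. After boundedly many steps the coupling within the group is therefore small. This iteration is modelled on De Giorgi's oscillation argument for elliptic equations. Several other ingredients have precedents. Products of matrix entries along simple cycles are related to free cumulants in \cite{MFC}. Our treatment of level sets of power sums follows an idea of Arnold \cite{Arn}, and the use of loop equations goes back to \cite{Joh}. The last step of the universality proof applies the theorem of Landon, Sosoe and Yau \cite{LSY}.

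Section~\ref{S2} contains the results on the joint density, and Section~\ref{S3} those on local statistics. Section~\ref{S4} discusses tests and confidence sets, and Section~\ref{S5} concludes. All proofs are in the Appendix.

\section{Joint distribution of the roots of general Fisher matrices}\label{S2}

Let $\mathbb H_N$ be the space of real symmetric ($\beta=1$) or complex Hermitian ($\beta=2$) matrices of order $N$, with inner product $\tr XY$. The spectral norm is $\|\cdot\|$, and ESD stands for empirical spectral distribution.

Fix $\kappa>0$. Given $x\in\mathbb R^N$, call a set $W$ of indices {\em tight} if
\begin{equation}\label{tight}
\max_{i\in W}x_i-\min_{i\in W}x_i\le\kappa|W|/N .
\end{equation}
Now let $x_1\le\dots\le x_N$. Split $\{1,\dots,N\}$ into two runs of consecutive indices whose sizes differ by at most one, and repeat this for $d$ generations. The $2^d$ sets of the last generation are the {\em blocks}. A block is {\em dense} if it and all its ancestors are tight. The statistic $\cT_K(x)$ records
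\begin{itemize}
\item the smallest and largest coordinate of every block;
\item the power sums $\sum_{i\in W}x_i^k$, $1\le k\le K$, of every dense block $W$;
\item all coordinates in the other blocks.
\end{itemize}
The first item determines which blocks are dense. The maximal non-tight sets in the subdivision are disjoint runs, so their diameters add up to at most $x_N-x_1$. Hence the number of entries of $\cT_K(x)$ is at most
\begin{equation}\label{count}
2^d(K+2)+N(x_N-x_1)/\kappa .
\end{equation}

\begin{thm}\label{T1}
For all $R,\kappa>0$ there are integers $d,N_0$ and a constant $c>0$ with the following property. Let $N\ge N_0$ and $1\le K\le cN/\log N$. If two ordered vectors satisfy $\cT_K(x)=\cT_K(x')$, then for every $A\in\mathbb H_N$ with $\|A\|\le R$,
\[
\big|\log I_N(A,x)-\log I_N(A,x')\big|\le N^2\,3^{-K}.
\]
\end{thm}

For Fisher matrices we use the following assumptions.

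\begin{description}
\item[Assumption {[A]}] $n_2\bB_2$ is a real or complex central Wishart matrix with $n_2\ge p$ degrees of freedom and covariance matrix $\gS_2>0$. The matrix $\bB_1\in\mathbb H_p$ is independent of $\bB_2$ and nonnegative definite, and its rank is almost surely $N$. Its law is otherwise arbitrary.
\item[Assumption {[B]}] $N\to\infty$, and for a constant $C_0$ we have $n_2\le C_0N$ and $p\le(1-1/C_0)n_2$. With probability tending to one, the positive eigenvalues of $\bB_1\gS_2^{-1}$ lie in $[1/C_0,C_0]$.
\end{description}

Assumption [A] holds under every alternative in the Gaussian two-sample, MANOVA, regression and independence problems \cite{Mui}. Both assumptions hold in the model of \cite{ZBY} under the following conditions. The second population is Gaussian, and the first is generated by i.i.d.\ standardised continuous variables with finite fourth moment. Further, $p/n_1\to y_1\in(0,\infty)\setminus\{1\}$ and $p/n_2\to y_2\in(0,1)$, and the eigenvalues of $\bT=\gS_2^{-1/2}\gS_1\gS_2^{-1/2}$ stay in a compact subset of $(0,\infty)$. This follows from \cite{BY}.

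Let $x_1\le\dots\le x_N$ be the reciprocals of the positive roots of $\bF$. The block power sums are then partial LSS of $\bF$. Let $\mathsf Q(\cdot\mid\cT_K)$ be the conditional law given $\cT_K$ under the Laguerre density proportional to
\begin{equation}\label{lag}
\prod_{i<j}|x_i-x_j|^\beta\prod_i x_i^{\beta(n_2-p+1)/2-1}e^{-\beta Nx_i/2}.
\end{equation}
It involves no unknown parameter.

\begin{thm}\label{T2}
Let $R,\kappa,d,N,K$ be as in Theorem~\ref{T1}. Under Assumption [A], draw $\tilde x$ from $\mathsf Q(\cdot\mid\cT_K(x))$. The total variation distance between the laws of $x$ and $\tilde x$ is at most
\begin{equation}\label{def}
N^2\,3^{-K}+\rP\big\{\lambda_{\max}(\bB_1\gS_2^{-1})>RN/n_2\big\}.
\end{equation}
\end{thm}

Theorems~\ref{T1} and \ref{T2} are proved in Appendix~\ref{A3}.

\begin{rem}
Under [A] and [B], $x_N\le5C_0$ with probability tending to one. Take $R=C_0^2$, $\kappa=5C_0/\varepsilon$ and $K=\lceil3\log N\rceil$. Then \eqref{def} tends to zero. By \eqref{count}, with probability tending to one, $\cT_K$ consists of $O(\log N)$ block statistics and at most $\varepsilon N$ individual roots. If $\varepsilon\to0$ slowly enough, it has $o(N)$ entries.
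\end{rem}

\begin{rem}
Equivalently, up to the error \eqref{def}, the law of $x$ is the Laguerre law \eqref{lag} reweighted by a function of $\cT_K$. Nothing is assumed about the shape of the spectrum, which may have outliers, cusps or many components.
\end{rem}

\section{Local limit of the eigenvalues in the bulk}\label{S3}

The method does not depend on the exponent in \eqref{sph} being linear. For an open interval $J$, let $\mathcal D_J$ be the convex set of matrices in $\mathbb H_N$ with spectrum in $J$. We consider real functions $\cH\in C^2(\mathcal D_J)$ such that
\begin{equation}\label{score}
\|\nabla\cH(X)\|\le R,\qquad\|\nabla\cH(X)-\nabla\cH(Y)\|\le R\|X-Y\|,\qquad X,Y\in\mathcal D_J .
\end{equation}
They need be neither concave nor invariant under conjugation. Let $X_N$ be a random element of $\mathbb H_N$, with eigenvalues $x_1\le\dots\le x_N$.

\begin{description}
\item[Assumption {[C]}] There are a constant $R$, a bounded open interval $J$, a compact interval $J_0\subset J$ and $\sigma$-fields $\mathcal F_N$ such that the following hold with probability tending to one. (i) The spectrum of $X_N$ lies in $J_0$. (ii) The conditional law of $X_N$ given $\mathcal F_N$, restricted to $\mathcal D_J$, has a density proportional to $\exp\{\beta N\cH(X)/2\}$, where $\cH$ satisfies \eqref{score}. The function $\cH$ may depend on $N$ and on the conditioning.
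\item[Assumption {[D]}] The ESD of $X_N$ converges weakly in probability to a non-random measure $\mu$.
\end{description}

Write $m_\mu(z)=\int(t-z)^{-1}d\mu(t)$. Call $E$ a {\em bulk point} if there are $c_0,r_0>0$ such that
\begin{equation}\label{bulk}
\mu([E-r,E])\ge c_0r,\qquad\mu([E,E+r])\ge c_0r,\qquad0<r\le r_0 .
\end{equation}
Let $\mathrm{Sine}_\beta$ be the bulk limit of the GOE ($\beta=1$) or the GUE ($\beta=2$), scaled to unit intensity.

\begin{thm}\label{T3}
Under Assumptions [C] and [D], $\mu$-almost every point is a bulk point. At every bulk point $E$, the limit $\rho(E)=\pi^{-1}\lim_{\eta\downarrow0}\Im m_\mu(E+i\eta)$ exists in $(0,\infty)$, and
\[
\sum_{j=1}^N\delta_{N\rho(E)(x_j-E)}\ \Longrightarrow\ \mathrm{Sine}_\beta
\]
in distribution for the vague topology.
\end{thm}

Two classes of examples are as follows.

\begin{prop}\label{P1}
Assumption [C] holds in each of these cases.
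\begin{enumerate}
\item[(i)] Under [A] and [B], for a matrix whose eigenvalues are the reciprocals of the positive roots of $\bF$.
\item[(ii)] For each matrix of an $r$-tuple with joint density proportional to
\[
\exp\{-N\,\Re\tr V(X^{(1)},\dots,X^{(r)},D_1,\dots,D_s)\}\prod_k\mathbf 1\{\|X^{(k)}\|<L\},\qquad L\le\infty .
\]
Here $V$ is any fixed noncommutative polynomial for which the density is integrable, and the $D_k$ are deterministic matrices of bounded norm. We require that $\max_k\|X^{(k)}\|\le L'$ with probability tending to one, for a constant $L'<L$.
\end{enumerate}
Thus Theorem~\ref{T3} applies whenever the ESD in question has a non-random limit.
\end{prop}

The proofs are in Appendix~\ref{A4}.

\begin{rem}
In the model of \cite{ZBY}, Assumption [D] follows from Theorem 2.1 there when the ESD of $\bT$ converges. Case (ii) includes external source models, two-matrix models and models with a commutator interaction, in both symmetry classes.
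\end{rem}

\section{Applications to high-dimensional statistical analysis}\label{S4}

\subsection{Power functions of invariant tests}

Let $\varphi(x)\in[0,1]$ be any test based on the roots, and put $\bar\varphi=\int\varphi\,d\mathsf Q(\cdot\mid\cT_K)$. By Theorem~\ref{T2}, the rejection probabilities of $\varphi$ and $\bar\varphi$ differ by at most \eqref{def}.

Consider the test of $\gS_1=\gS_2$ for Gaussian samples with $p/n_1\to y_1\in(0,\infty)$ and $p/n_2\to y_2\in(0,1)$. Fix $C,D\ge1$. For $R$ large, the probability in \eqref{def} is exponentially small in $p$, uniformly over $\|\bT\|\le C$. With $K=\lceil(D+3)\log p\rceil$ and $p$ large, we obtain
\[
\sup_{\varphi}\ \sup_{\|\bT\|\le C}\big|\rE_{\bT}\varphi-\rE_{\bT}\bar\varphi\big|\le p^{-D}.
\]
So on this parameter set the whole power function of any invariant test is reproduced by a test based on $\cT_K$. Given the block statistics, the spacings inside the dense blocks add a negligible amount of power.

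\subsection{Confidence sets for the population spectrum}

The same reduction preserves coverage probabilities. Since \eqref{sph} is symmetric in the two spectra, there is also a statement about the parameter.

\begin{prop}\label{P2}
Let both samples be centred Gaussian, with $n_2\ge p$, and let $R,\kappa,d,K$ be as in Theorem~\ref{T1} with $N=p\ge N_0$. Suppose that the ordered eigenvalues $a,a'$ of $\bT^{-1},\bT'^{-1}$ satisfy $\cT_K(a)=\cT_K(a')$. Then the total variation distance between the two laws of the roots of $\bF$ is at most
\[
2p^23^{-K}+\epsilon(\bT)+\epsilon(\bT'),\qquad\epsilon(\bT)=\rP_{\bT}\{\lambda_{\max}(\bB_1\gS_2^{-1})>Rp/n_1\}.
\]
\end{prop}

An invariant confidence set of level $1-\alpha$ therefore contains $a'$, when the true value is $a$, with probability at least $1-\alpha$ minus this bound.

\section{Concluding remarks}\label{S5}

The results concern the bulk. Theorem~\ref{T1} identifies the variables on which the spherical integral depends, but it does not evaluate the integral. Roots in sparse regions, such as soft edges, are kept individually, and the depth $d$ given by the proof grows very fast with $R\kappa$. Theorem~\ref{T3} says nothing about edges or cusps, and it takes confinement and the existence of $\mu$ as hypotheses. Unlike the CLT of \cite{ZBY}, our results on Fisher matrices need a Gaussian second sample. It would be useful to remove this restriction, and to learn how far the roots in sparse regions can be compressed.

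\appendix
\section{Appendix: Proofs}

\subsection{An oscillation lemma}\label{A1}

Let $\cH$ satisfy \eqref{score}. The function $\cH(X)=\tr AX$ with $\|A\|\le R$ and $J=\mathbb R$ is a special case. For $x\in J^N$, not necessarily ordered, put $X_U=U\diag(x)U^*$ and
\[
h(U)=\frac{\beta N}{2}\cH(X_U),\qquad\Phi(x)=\log\int e^{h(U)}dU .
\]
Let $\rP_x$ be the law of $U$ with density $e^{h(U)-\Phi(x)}$. Set $M=U^*\nabla\cH(X_U)U$ and $b_i=\rE_xM_{ii}$. Then
\begin{equation}\label{grad}
\partial_i\Phi=\tfrac{\beta N}{2}\,b_i,\qquad|b_i|\le R .
\end{equation}
We write $M_W$ for the principal submatrix on $W$, and $\osc B=\lambda_{\max}(B)-\lambda_{\min}(B)$. A {\em chain of length $d$} is a sequence of nonempty tight sets $W_0\supset\dots\supset W_d$ with $|W_{l+1}|\le\frac23|W_l|$.

\begin{lem}\label{Losc}
For all $R,\kappa,\varepsilon>0$ there is $d_0$ such that every chain of length $d\ge d_0$ satisfies
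\[
\rP_x(\osc M_{W_d}>\varepsilon)\le d\,e^{-|W_d|}.
\]
\end{lem}

\prf Choose $s\in(0,\frac12)$ and then $\delta\in(0,1)$ such that
\[
e^{4R\kappa}(2s)^{1/2}\le e^{-2},\qquad(5/s)^{2\delta}\le e .
\]
Let $W$ be tight, with $L=|W|$, and let $D\le\kappa L/N$ be the left side of \eqref{tight}. Let $W'\subset W$ with $|W'|\le\delta L$. We claim that, with probability at least $1-e^{-L}$,
\begin{equation}\label{step}
\osc M_{W'}\le(1-s^2/8)\osc M_W+4RD .
\end{equation}

Condition on the coset of $U$ modulo the orthogonal or unitary group of the coordinates in $W$. Then $U=U_0V$, where $V$ has a density proportional to $e^{h(U_0V)}$ on that group. Any two of the matrices $X_{U_0V}$ differ in norm by at most $D$. Consequently
\begin{equation}\label{freeze}
\|M_W-V^*BV\|\le RD,\qquad B=\big(U_0^*\nabla\cH(X_{U_0})U_0\big)_W .
\end{equation}

Any unit vector can be sent to any other by a group element $Q$ with $\mathrm{rank}(Q-I)\le2$. The difference $X_{U_0QV}-X_{U_0V}$ then has rank at most $4$, so
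\[
|h(U_0QV)-h(U_0V)|\le4NRD\le4R\kappa L .
\]
It follows that, for a fixed unit vector $v$, the density of $Vv$ with respect to the uniform law on the sphere is at most $e^{4R\kappa L}$.

Replacing $B$ by $-B$ if necessary, assume that at least half of its eigenvalues are at most the midpoint of its spectral range. Let $\Pi$ be the spectral projection onto these eigenvalues. Its range has real dimension $k\ge n/2$, where $n=\beta L$. For a standard Gaussian vector $g$ in $\mathbb R^n$,
\[
\rP(|\Pi g|\le s|g|)\le\rE\,e^{(|g|^2-s^{-2}|\Pi g|^2)/4}\le2^{n/2}s^k\le(2s)^{L/2}.
\]
Hence $|\Pi Vv|\le s$ has probability at most $e^{-2L}$. The unit vectors supported in $W'$ have an $(s/2)$-net of size at most $(5/s)^{2\delta L}\le e^L$. Outside an event of probability $e^{-L}$, all such unit vectors therefore satisfy $|\Pi Vv|\ge s/2$, and so
\[
\lambda_{\min}(B)\le v^*V^*BVv\le\lambda_{\max}(B)-(s^2/8)\osc B .
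\]
Together with \eqref{freeze}, this proves \eqref{step}.

Choose $q$ with $(2/3)^q\le\delta$, and apply \eqref{step} to the pairs $W_{lq}\supset W_{(l+1)q}$. The initial oscillation is at most $2R$, and at step $l$ we have $D\le\kappa(2/3)^{lq}$. The resulting bounds tend to zero as $l\to\infty$. Passing to a principal submatrix does not increase the oscillation, so a union bound finishes the proof. \eprf

\subsection{Bounds on divided differences}\label{A2}

In this subsection $\cH(X)=\tr AX$ with $\|A\|\le R$, so that $M=U^*AU$. When $x$ has distinct coordinates, define for a set $S$ of indices
\[
b[S]=\sum_{i\in S}\frac{b_i}{\prod_{j\in S\setminus\{i\}}(x_i-x_j)} .
\]

\begin{lem}\label{Lcyc}
For distinct $i_1,\dots,i_k$ with $k\ge2$,
\begin{equation}\label{cyc}
b[\{i_1,\dots,i_k\}]=N^{k-1}\rE_x\big(M_{i_1i_2}M_{i_2i_3}\cdots M_{i_ki_1}\big).
\end{equation}
\end{lem}

\prf Put $i_{k+1}=i_1$. In \eqref{sph}, add $t_l$ to the entry $(i_{l+1},i_l)$ of $\diag(x)$ for each $l$. If $\beta=1$, add it to the transposed entry too. Differentiation under the integral shows that $\partial_{t_1}\cdots\partial_{t_k}$ of the integral at $t=0$ equals $N^kI_N\,\rE_x\prod_lM_{i_li_{l+1}}$.

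On the other hand, the integral depends only on the eigenvalues of the perturbed matrix. For $\beta=2$ this uses the extension of unitary invariance to $GL_N(\mathbb C)$ by analyticity. Modulo $t_1^2,\dots,t_k^2$, the characteristic polynomial of the perturbed $k\times k$ block is $\prod_l(z-x_{i_l})-(2/\beta)t_1\cdots t_k$. To the same order, its root $x_{i_l}$ moves by $(2/\beta)t_1\cdots t_k/\prod_{m\ne l}(x_{i_l}-x_{i_m})$. By \eqref{grad}, the derivative also equals $NI_N\,b[\{i_1,\dots,i_k\}]$. \eprf

Formula \eqref{cyc} extends $b[S]$ continuously to all $x$. The usual recursion persists: for $s\in S$ and $i\notin S$,
\begin{equation}\label{rec}
b[S]=b[(S\setminus\{s\})\cup\{i\}]+(x_s-x_i)\,b[S\cup\{i\}].
\end{equation}

\begin{lem}\label{Ldd}
Take $d\ge d_0$ in Lemma~\ref{Losc} with $\varepsilon=1/(24\kappa)$, and let $\alpha>0$. There is $c>0$ such that the following holds for large $N$, uniformly in $A$ and $x$. For every chain of length $d$ with $L=|W_d|\ge\alpha N$, and every $S\subset W_d$ with $2\le|S|\le cN/\log N$,
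\[
|b[S]|\le\frac1\kappa\Big(\frac{N}{3\kappa L}\Big)^{|S|-1}.
\]
\end{lem}

\prf Write $W=W_d$, and let $D$ be its diameter as before. Subtract a scalar matrix from $M_W$ to obtain $B$ with $\|B\|=\frac12\osc M_W\le R$. By Lemma~\ref{Losc} there is $c_1>0$ such that $m=\lfloor c_1N\rfloor\le L/2$ and
\begin{equation}\label{mom}
\rE_x\|B\|^k\le(\varepsilon/2)^k+R^kde^{-L}\le\varepsilon^k,\qquad1\le k\le m .
\end{equation}
Only off-diagonal entries occur in \eqref{cyc}, so $M$ may be replaced there by $B$.

Sums over distinct indices are handled by a Riesz product. Let $Z$ be diagonal, with independent entries $e^{i\vartheta}$, where $\vartheta$ has density $(1+\cos\vartheta)/2\pi$. These entries have mean $1/2$, and their higher powers have mean zero. For functions $f_1,\dots,f_k$ on $W$, with $e_i$ the coordinate vectors,
\begin{equation}\label{riesz}
\sum_{i_1,\dots,i_k\ \mathrm{distinct}}\ \prod_{l=1}^k\big(f_l(i_l)e_{i_l}e_{i_l}^*B\big)=2^k\,\rE_Z\prod_{l=1}^k\big(Z\diag(f_l)B\big).
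\end{equation}
The norm of this matrix is thus at most $\prod_l(2\|f_l\|_\infty\|B\|)$.

Let $Q_{j,k}$ be the supremum of
\[
\Big|\sum_{i_1,\dots,i_k\in W\setminus S\ \mathrm{distinct}}f_1(i_1)\cdots f_k(i_k)\,b[S\cup\{i_1,\dots,i_k\}]\Big|
\]
over $S\subset W$ with $|S|=j$ and over $\|f_l\|_\infty\le2/L$. Put $\gamma=4\varepsilon N/L$. For $2\le j+k\le m$ we claim that
\begin{equation}\label{crude}
Q_{j,k}\le4\varepsilon L^j\gamma^{j+k-1}.
\end{equation}
For $j=0$, take the trace of \eqref{riesz}. By \eqref{cyc} and \eqref{mom}, this gives the bound $N^{k-1}L(4\varepsilon/L)^k$. For $j\ge1$, let the cycle visit $S$ first, and set $f_l=0$ on $S$. Bound each of the first $j-1$ entries by $\|B\|$. The remaining sum is an entry of $B$ times the matrix \eqref{riesz}. This gives the bound $N^{j+k-1}\varepsilon^j(4\varepsilon/L)^k$, and \eqref{crude} follows.

Next apply \eqref{rec} to $S\cup\{i_1,\dots,i_k\}$ with a fixed $s\in S$, and average over the $L-j-k\ge L/2$ unused indices $i$. We get
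\[
Q_{j,k}\le Q_{j-1,k+1}+D\,Q_{j,k+1},\qquad j\ge1,\quad2\le j+k<m .
\]
Iterate from $(j,0)$, and stop when the first index is $0$ or the sum of the indices is $m$. At most $2^{j+r}$ paths stop in the first way after collecting $r$ factors $D$. At most $2^m$ stop in the second way, each with $m-j$ such factors. Since $D\gamma\le1/4$, \eqref{crude} yields
\[
Q_{j,0}\le4\varepsilon\,2^j\gamma^{j-1}\Big(\sum_{r\ge0}2^{-r}+(2L)^j2^{-m}\Big).
\]
If $j\le cN/\log N$ with $c$ small, the bracket is at most $3$. Hence $Q_{j,0}\le24\varepsilon(2\gamma)^{j-1}$, as required. \eprf

\subsection{Proofs of Theorems~\ref{T1} and \ref{T2} and of Proposition~\ref{P2}}\label{A3}

\begin{lem}\label{Lvan}
Let $K\ge1$, and let $\Psi$ be a symmetric $C^1$ function on $[u,v]^n$. Suppose that
\[
\Big|\sum_{i\in S}\frac{\partial_i\Psi(x)}{\prod_{j\in S\setminus\{i\}}(x_i-x_j)}\Big|\le\Theta
\]
whenever $|S|=K+1$ and the coordinates in $S$ are distinct. If $x,x'$ have the same first $K$ power sums, then $|\Psi(x)-\Psi(x')|\le\Theta n(v-u)^{K+1}$.
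\end{lem}

\prf By translation assume $u=0$. Let $\mathcal V$ be the compact set of ordered points of $[0,v]^n$ with the given power sums. Let $y$ maximise $q(x)=\sum_ix_i^{K+1}/(K+1)$ on $\mathcal V$, and take any $x\in\mathcal V$ with $x\ne y$.

The step function $G(t)=\#\{i:y_i>t\}-\#\{i:x_i>t\}$ is nonzero. It is orthogonal to all polynomials of degree less than $K$, and $\int t^KG(t)dt\ge0$. Test it against the monic polynomial that vanishes at its sign changes. This shows that $G$ has at least $K$ sign changes, and that its last sign is positive if it has exactly $K$. So there are points $t_0<\dots<t_K$, different from all coordinates, at which $G$ has sign $(-1)^{K-l}$.

For a positive sign choose $i_l$ with $x_{i_l}<t_l<y_{i_l}$. For a negative sign choose $i_l$ with $y_{i_l}<t_l<x_{i_l}$. Since $x$ and $y$ are ordered, $i_0<\dots<i_K$. Moreover, $x_{i_l}=x_{i_{l+1}}$ is possible only when the two signs are $(-,+)$.

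Thus $P(t)=\prod_l(t-x_{i_l})$ has at most double roots, and it is nonnegative near each double root. For small $s>0$, the polynomial $P-s$ has simple real roots. The $l$th root has moved towards $y_{i_l}$, so it stays in $[0,v]$. Substitute these roots for the $x_{i_l}$. By Newton's identities, the first $K$ power sums are unchanged and $q$ increases by $s$. Each root moves with velocity $1/P'$, so $|d\Psi/ds|\le\Theta$.

For $\Theta'>\Theta$, therefore, no $x\ne y$ maximises either of the functions $\Theta'q\pm\Psi$ on $\mathcal V$. Both are maximised at $y$, which gives
\[
|\Psi(x)-\Psi(y)|\le\Theta\{q(y)-q(x)\}\le\Theta nv^{K+1}/(K+1),\qquad x\in\mathcal V .
\]
The triangle inequality completes the proof. \eprf

\noindent{\bf Proof of Theorem~\ref{T1}.} Take $d$ from Lemma~\ref{Ldd}, and $\alpha=2^{-d-1}$. Pass from $x$ to $x'$ one dense block at a time. In a block of size $L$, keep the two endpoints $u\le v$ fixed and let the other coordinates range over $[u,v]$. The block and its ancestors remain a chain. By \eqref{grad} and Lemma~\ref{Ldd}, Lemma~\ref{Lvan} applies to $\Phi=\log I_N$ with $\Theta=N\kappa^{-1}\{N/(3\kappa L)\}^K$. Since $v-u\le\kappa L/N$, the change in $\Phi$ is at most $L^23^{-K}$. Summing over the blocks proves the theorem. \eprf

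\noindent{\bf Proof of Theorem~\ref{T2}.} Condition on $\bB_1$. Write $\gS_2^{-1/2}\bB_1\gS_2^{-1/2}=ZZ^*$ with $Z$ of size $p\times N$, and put $S=\gS_2^{-1/2}\bB_2\gS_2^{-1/2}$. The $x_i$ are the eigenvalues of $X=(Z^*S^{-1}Z)^{-1}$. By \cite[Theorem 3.2.11]{Mui} and its complex analogue, $n_2X$ is Wishart with $n_2-p+N$ degrees of freedom and covariance matrix $(Z^*Z)^{-1}$. The density of $X$ is thus proportional to
\begin{equation}\label{wish}
(\det X)^{\beta(n_2-p+1)/2-1}\exp\{\tfrac{\beta N}{2}\tr AX\},\qquad A=-\frac{n_2}{N}Z^*Z .
\end{equation}
Relative to \eqref{lag}, the vector $x$ has a density $f(x)\propto I_N(A,x)\exp(\beta N\sum_ix_i/2)$. Note that $\sum_ix_i$ is a function of $\cT_K(x)$.

Suppose that $\|A\|\le R$, and put $\delta=N^23^{-K}$. By Theorem~\ref{T1}, $f$ varies by a factor of at most $e^\delta$ on each level set of $\cT_K$. The density of $\tilde x$ is the conditional expectation of $f$ given $\cT_K$ under \eqref{lag}, so it is at least $e^{-\delta}f$. The total variation distance is therefore at most $1-e^{-\delta}\le\delta$. Averaging over $\bB_1$ gives \eqref{def}. \eprf

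\noindent{\bf Proof of Proposition~\ref{P2}.} By invariance take $\gS_2=I$. The roots of $\bF$ are obtained from the vector $\ell$ of the $p$ eigenvalues of $\bB_1$ by a Markov kernel that does not depend on $\bT$. Relative to the case $\bT=I$, the density of $\ell$ is proportional to
\[
e^{\beta n_1\sum_i\ell_i/2}\,I_p\big(-(n_1/p)\diag(\ell),\,a\big).
\]
Condition both laws on $\max_i\ell_i\le Rp/n_1$. By Theorem~\ref{T1}, the ratio of the conditional densities is at least $\exp(-2p^23^{-K})$. The bound follows. \eprf

\subsection{Proofs of Theorem~\ref{T3} and Proposition~\ref{P1}}\label{A4}

We use the following form of \cite[Theorem 2.2]{LSY}. Let $\mathsf W$ be a GOE or GUE matrix with limiting spectrum $[-2,2]$. Let $V\in\mathbb H_N$ be deterministic and bounded, and let $m_V$ be the Stieltjes transform of its ESD. Suppose that $\Im m_V(e+i\eta)$ is bounded above and below by positive constants for $|e-E|\le G$ and $g\le\eta\le10$. Suppose also that, for some $\sigma>0$,
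\[
g\ge N^{\sigma-1},\qquad G\le N^{-\sigma},\qquad gN^\sigma\le t\le G^2N^{-\sigma}.
\]
Let $\rho_t$ be the density whose Stieltjes transform is the unique solution in $\mathbb C^+$ of $w=m_V(z+tw)$. Take $|E'-E|\le G/2$, centre the eigenvalues of $V+\sqrt t\,\mathsf W$ at $E'$, and multiply by $N\rho_t(E')$. Then all their correlation functions converge vaguely to those of $\mathrm{Sine}_\beta$. This process is determined by its correlation functions, so convergence in distribution follows. We shall take
\[
g=N^{-1+1/100},\qquad t=N^{-1+1/40},\qquad G=N^{-1/3}.
\]

\noindent{\bf Proof of Theorem~\ref{T3}.} By Markov's inequality, [C](i) and [D] hold conditionally on $\mathcal F_N$, uniformly on events of probability tending to one. It suffices to treat an arbitrary sequence of conditional laws taken from these events. We may thus assume that $\cH$ is non-random, and condition on $X_N\in\mathcal D_J$.

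Conjugation by an independent Haar matrix does not change the eigenvalues. After it, $X_N$ has a law $\rP$ with density proportional to $e^{\Phi}$ on $\mathcal D_J$, where $\Phi$ is evaluated at the eigenvalues. The eigenvalue density is proportional to $\prod_{i<j}|x_i-x_j|^\beta e^{\Phi(x)}$.

The Hessian of $\cH$ is a self-adjoint operator on $\mathbb H_N$. Applying \eqref{score} in the direction of an eigenvector shows that its eigenvalues lie in $[-R,R]$. By H\"older's inequality,
\begin{equation}\label{conv}
\Phi(x)+\beta NR|x|^2/4\quad\text{is convex on }J^N .
\end{equation}

\medskip\noindent{\bf Step 1. A Lipschitz bound.} We show that, if $d$ is large in terms of $R$ and $\kappa$, every chain with $|W_d|\ge\alpha N$ satisfies
\begin{equation}\label{lip}
|b_i-b_j|\le C_1|x_i-x_j|,\qquad i,j\in W_d ,
\end{equation}
for large $N$. The constant $C_1$ does not depend on $N$ or $x$.

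If $x_i=x_j$, then $b_i=b_j$ by symmetry. Otherwise, differentiate $\Phi$ twice at $\diag(x)$ in the direction $e_ie_j^*+e_je_i^*$. Eigenvalue perturbation gives $\beta N(b_i-b_j)/(x_i-x_j)$. Differentiation under the integral gives $(\beta N)^2\mathrm{Var}_x(\Re M_{ij})$, plus a Hessian term of size at most $\beta NR$. It is therefore enough to prove that $\rE_x|M_{ij}|^2\le C/N$.

Let $W=W_d$, with size $L$ and diameter $D$. Put $\varepsilon=1/(20\kappa)$, and take $d\ge d_0$ so large that $3RD\le\varepsilon$. Condition on the coset of $U$ modulo $SO(L)$ or $SU(L)$, acting on $W$. Apart from cosets of total probability $de^{-L}$, Lemma~\ref{Losc} gives $\osc M_W\le\varepsilon$ at some point of the coset. By \eqref{freeze}, we then have $\osc M_W\le\varepsilon+2RD$ on all of it.

Consider a geodesic $Ue^{s\Gamma}$ in such a coset, with $\Gamma$ of unit Hilbert--Schmidt norm. Writing $\Lambda=\diag(x)_W$, we have
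\[
|h''|\le N\big(\big|\tr[M_W,\Gamma][\Gamma,\Lambda]\big|+RD^2\big)\le ND(\varepsilon+3RD)\le L/10 .
\]
Both groups have Ricci curvature at least $(L-2)/4$. For large $L$, the Bakry--\'Emery criterion \cite[Section 4.4]{AGZ} therefore gives the Poincar\'e inequality $\mathrm{Var}f\le(8/L)\rE|\nabla f|^2$ on the coset.

The function $M_{ij}$ is $(2R+RD)$-Lipschitz there. Its conditional mean is zero: changing the signs of column $i$ of $U$ and of a third column in $W$ preserves $X_U$ and changes the sign of $M_{ij}$. Hence $\rE_x|M_{ij}|^2\le C/L+R^2de^{-L}$, which proves \eqref{lip}.

\medskip\noindent{\bf Step 2. The loop equation.} Let $v$ be a real smooth function with compact support in $J$. Put $v_{ij}=\{v(x_i)-v(x_j)\}/(x_i-x_j)$, with $v_{ii}=v'(x_i)$, and
\[
\mathcal A=\frac\beta2\sum_{i\ne j}v_{ij}+\sum_iv_{ii}+\frac{\beta N}2\sum_ib_iv(x_i),\qquad
\mathcal B=\sum_{i,j}v_{ij}^2+N\sum_iv(x_i)^2 .
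\]
For $|s|\,\|v'\|_\infty\le1/2$, make the change of variables $x_i\mapsto x_i+sv(x_i)$ in the eigenvalue density. By \eqref{conv} and the bound $\log(1+y)\ge y-y^2$ for $|y|\le1/2$,
\[
\rE\exp(s\mathcal A-Cs^2\mathcal B)\le1 .
\]

Let $\chi$ be a smooth cutoff supported in $J$ and equal to one on a neighbourhood $J_1$ of $J_0$. For $z=e+i\eta$ with $g\le\eta\le10$, let $v$ be the real or imaginary part of $\chi(x)/(z-x)$, and take $s=\pm\eta/N$. Write $m(z)=N^{-1}\sum_j(x_j-z)^{-1}$. When the spectrum lies in $J_1$, we have $\mathcal B\le CN^2(1+|m|^2)/\eta^2$, and $\mathcal A$ is the real or imaginary part of
\[
\frac{\beta N^2}{2}\Big(m^2-\frac1N\sum_j\frac{b_j}{x_j-z}\Big)+\Big(1-\frac\beta2\Big)\sum_j\frac1{(x_j-z)^2}.
\]
Apply Markov's inequality at level $\exp(\log^2N)$, and take a union bound over a grid of polynomial size. Outside an event of probability $N^{-2}$, if the spectrum lies in $J_1$, then
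\begin{equation}\label{loop}
\Big|m(z)^2-\frac1N\sum_j\frac{b_j}{x_j-z}\Big|\le\frac{C\log^2N}{N\eta}\,(1+|m(z)|^2)
\end{equation}
for all $e\in J$ and $g\le\eta\le10$.

In particular $|m_\mu(z)|^2\le R/\eta$, so $\mu$ has no atoms. Its quantile function has a finite derivative almost everywhere, and \eqref{bulk} holds at the corresponding points. Thus $\mu$-almost every point is a bulk point.

\medskip\noindent{\bf Step 3. The local law.} Fix $E$ satisfying \eqref{bulk}. Take $\kappa=3/c_0$, choose $d$ as in Step 1, and set
\[
W_l=\big\{j:\ |j-N\mu((-\infty,E])|\le2^{-l-1}c_0r_0N\big\},\qquad0\le l\le d .
\]
Let $\Omega$ be the set of matrices with spectrum in $J_1$ whose ESD is within a fixed small L\'evy distance $\epsilon_0$ of $\mu$. On $\Omega$, \eqref{bulk} gives $|x_j-E|\le2^{-l}r_0$ for $j\in W_l$, so these sets form a chain. Since $\mu$ has no atoms, $|x_j-E|$ is also bounded below for $j\notin W_d$.

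Put $a=\min_{j\in W_d}(b_j+C_1|x_j-E|)$. By \eqref{lip} and \eqref{grad}, on $\Omega$ we can write
\begin{equation}\label{lin}
b_j=a+(x_j-E)q_j,\qquad|a|+\max_{1\le j\le N}|q_j|\le C .
\end{equation}
With $\bar q=N^{-1}\sum_jq_j$, this gives
\[
\frac1N\sum_j\frac{b_j}{x_j-z}=a\,m(z)+\bar q+\frac{z-E}{N}\sum_j\frac{q_j}{x_j-z}.
\]

Restrict $z$ to $|e-E|\le G$ and $g\le\eta\le10$, and let $m_*$ be the maximum of $|m|$ there. A dyadic decomposition bounds $N^{-1}\sum_j|x_j-z|^{-1}$ by $C(1+m_*)\log N$. The Cauchy--Schwarz inequality bounds it by $(m_*/\eta)^{1/2}$. The last term in the display is thus at most $CG(1+m_*)\log N+C(\eta m_*)^{1/2}$ in modulus. When \eqref{loop} holds, we conclude first that $m_*\le C$, and then that
\[
(m(z)-a/2)^2=a^2/4+\bar q+O(\zeta),\qquad\zeta=\sqrt\eta+\frac{\log^2N}{N\eta}+G\log N .
\]

The number $a^2/4+\bar q$ is real and does not depend on $z$. By \eqref{bulk}, $\Im m_\mu(E+i\eta_0)\ge c_0$ for every $\eta_0\le r_0$. Fix a small $\eta_0$, and then decrease $\epsilon_0$ so that $\Im m(E+i\eta_0)\ge3c_0/4$ on $\Omega$. This forces $a^2/4+\bar q=-\pi^2\hat\rho^2$ with $\pi\hat\rho\ge c_0/2$. Since $\Im m>0$, we obtain throughout the domain
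\begin{equation}\label{local}
m(z)=a/2+i\pi\hat\rho+O(\zeta).
\end{equation}
Let $N\to\infty$ and then $\eta\downarrow0$. It follows that $\rho(E)$ exists in $(0,\infty)$ and that $\hat\rho\to\rho(E)$ in probability. Also $\Im m$ is bounded below on the domain: for small $\eta$ by \eqref{local}, and otherwise because the spectrum is bounded.

\medskip\noindent{\bf Step 4. Comparison with a Gaussian perturbation.} For $X=U\diag(x)U^*$, put $b(X)=U\diag(b_j)U^*$. Let $\mathsf B$ be a standard Brownian motion in $\mathbb H_N$. Start from an independent $X_0\sim\rP$ and solve
\[
dX_s=\sqrt{2/(\beta N)}\,d\mathsf B_s+\tfrac12b(X_s)\,ds ,
\]
killing the process when it leaves $\mathcal D_J$. By \eqref{grad}, the killed process is symmetric with respect to $\rP$. So the law of $X_s$ on the event of survival is dominated by $\rP$.

The drift is bounded. With probability tending to one, the process therefore survives until time $t$, satisfies $\sup_{s\le t}\|X_s-X_0\|\le C\sqrt t$, and stays in $\Omega$. In particular, the law of $X_t$ is within $o(1)$ of $\rP$ in total variation. It suffices to study $X_t$.

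By \eqref{lin}, $b(X_s)=a_s+(X_s-E)Q_s$, where $Q_s$ is Hermitian, commutes with $X_s$, and has bounded norm. At $z=E+iN^{-1/10}$, the Stieltjes transforms of $X_s$ and $X_0$ differ by $O(N^{1/5}\sqrt t)$. Whenever both matrices satisfy \eqref{loop}, real parts in \eqref{local} give $|a_s-a_0|\le CN^{-1/20}$. By domination and Fubini's theorem, the times $s\le t$ at which $X_s\in\Omega$ and \eqref{loop} fails have expected measure at most $tN^{-2}$. Hence
\[
\int_0^ta_s\,ds=ta_0+o_P(1/N).
\]

Put $Q=\frac14\int_0^tQ_s\,ds$, $E'=E-ta_0/2$ and $\mathsf W=\sqrt{2/(\beta Nt)}\,\mathsf B_t$. Then $\|Q\|\le Ct$, and $\mathsf W$ is a GOE or GUE matrix independent of $X_0$. In the spectral norm,
\[
\frac12\int_0^t(X_s-E)Q_s\,ds=(X_t-E)Q+Q(X_t-E)+O(t^{3/2}).
\]
Since $t^{3/2}=o(1/N)$, the equation for $X_s$ gives
\[
(I-Q)(X_t-E)(I-Q)=X_0+\sqrt t\,\mathsf W-E'+o_P(1/N).
\]
By Ostrowski's theorem on congruent matrices and Weyl's inequality, the ordered eigenvalues satisfy, uniformly in $j$,
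\begin{equation}\label{cmp}
\lambda_j(X_0+\sqrt t\,\mathsf W)-E'=\{1+O(t)\}\{\lambda_j(X_t)-E\}+o_P(1/N).
\end{equation}

Now condition on $X_0\in\Omega$ satisfying \eqref{loop}. This fixes $E'$, and Step 3 verifies the hypotheses of \cite{LSY} for $V=X_0$. To identify the scale, take $0<\eta\le t$. By \eqref{local}, the map $w\mapsto m_V(E'+i\eta+tw)$ sends a closed disc of radius $o(1)$ about $a_0/2+i\pi\hat\rho$ into itself. Its fixed point lies in that disc, so $\rho_t(E')=\hat\rho+o(1)$.

Thus the eigenvalues of $X_0+\sqrt t\,\mathsf W$, centred at $E'$ and multiplied by $N\rho(E)$, converge to $\mathrm{Sine}_\beta$. By \eqref{cmp}, so do those of $X_t$, centred at $E$. \eprf

\noindent{\bf Proof of Proposition~\ref{P1}.} In case (i), condition on $\bB_1$ and use \eqref{wish}. The gradient is
\[
\nabla\cH(X)=A+N^{-1}(n_2-p+1-2/\beta)X^{-1}.
\]
Under [B], with probability tending to one, $\|A\|\le C_0^2$ and the spectra of $S$ and $Z^*Z$ lie in fixed compact subsets of $(0,\infty)$. The same is then true of $X=(Z^*S^{-1}Z)^{-1}$. Condition \eqref{score} holds on a slightly larger interval that is bounded away from zero.

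In case (ii), condition on the other matrices, and take $J=(-L'',L'')$ with $L'<L''<L$. The gradient is a constant times the orthogonal projection onto $\mathbb H_N$ of a cyclic derivative of $V$. That derivative is a fixed polynomial in bounded matrices, so \eqref{score} holds. \eprf

\begin{thebibliography}{99}\small

\bibitem{AGZ} G. W. Anderson, A. Guionnet and O. Zeitouni. {\em An Introduction to Random Matrices}. Cambridge University Press, 2010.

\bibitem{Arn} V. I. Arnold. Hyperbolic polynomials and Vandermonde mappings. {\em Funct. Anal. Appl.} 20, 1986.

\bibitem{BS04} Z. D. Bai and J. W. Silverstein. CLT for linear spectral statistics of large-dimensional sample covariance matrices. {\em Ann. Probab.} 32, 2004.

\bibitem{BY} Z. D. Bai and Y. Q. Yin. Limit of the smallest eigenvalue of a large dimensional sample covariance matrix. {\em Ann. Probab.} 21, 1993.

\bibitem{BFG} F. Bekerman, A. Figalli and A. Guionnet. Transport maps for $\beta$-matrix models and universality. {\em Comm. Math. Phys.} 338, 2015.

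\bibitem{BDK} P. Bleher, S. Delvaux and A. B. J. Kuijlaars. Random matrix model with external source and a constrained vector equilibrium problem. {\em Comm. Pure Appl. Math.} 64, 2011.

\bibitem{BEY} P. Bourgade, L. Erd\H os and H.-T. Yau. Universality of general $\beta$-ensembles. {\em Duke Math. J.} 163, 2014.

\bibitem{CGM} B. Collins, A. Guionnet and E. Maurel-Segala. Asymptotics of unitary and orthogonal matrix integrals. {\em Adv. Math.} 222, 2009.

\bibitem{Dob} E. Dobriban. Sharp detection in PCA under correlations: all eigenvalues matter. {\em Ann. Statist.} 45, 2017.

\bibitem{DKM} M. Duits, A. B. J. Kuijlaars and M. Y. Mo. The Hermitian two matrix model with an even quartic potential. {\em Mem. Amer. Math. Soc.} 217, 2012.

\bibitem{FG} A. Figalli and A. Guionnet. Universality in several-matrix models via approximate transport maps. {\em Acta Math.} 217, 2016.

\bibitem{GZ} A. Guionnet and O. Zeitouni. Large deviations asymptotics for spherical integrals. {\em J. Funct. Anal.} 188, 2002.

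\bibitem{James} A. T. James. Distributions of matrix variates and latent roots derived from normal samples. {\em Ann. Math. Statist.} 35, 1964.

\bibitem{Joh} K. Johansson. On fluctuations of eigenvalues of random Hermitian matrices. {\em Duke Math. J.} 91, 1998.

\bibitem{JO} I. M. Johnstone and A. Onatski. Testing in high-dimensional spiked models. {\em Ann. Statist.} 48, 2020.

\bibitem{LSY} B. Landon, P. Sosoe and H.-T. Yau. Fixed energy universality of Dyson Brownian motion. {\em Adv. Math.} 346, 2019.

\bibitem{LSSY} J. O. Lee, K. Schnelli, B. Stetler and H.-T. Yau. Bulk universality for deformed Wigner matrices. {\em Ann. Probab.} 44, 2016.

\bibitem{MFC} A. Maillard, L. Foini, A. Lage Castellanos, F. Krzakala, M. M\'ezard and L. Zdeborov\'a. High-temperature expansions and message passing algorithms. {\em J. Stat. Mech.}, 2019.

\bibitem{MM} A. Maillard and J.-C. Mourrat. Efficient computation of the asymptotics of extensive-rank HCIZ integrals. arXiv:2609.07771, 2026.

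\bibitem{Mui} R. J. Muirhead. {\em Aspects of Multivariate Statistical Theory}. Wiley, 1982.

\bibitem{Nov} J. Novak. On the complex asymptotics of the HCIZ and BGW integrals. arXiv:2006.04304, 2020.

\bibitem{OMH} A. Onatski, M. J. Moreira and M. Hallin. Asymptotic power of sphericity tests for high-dimensional data. {\em Ann. Statist.} 41, 2013.

\bibitem{Z12} S. Zheng. Central limit theorems for linear spectral statistics of large dimensional $F$-matrices. {\em Ann. Inst. H. Poincar\'e Probab. Statist.} 48, 2012.

\bibitem{ZBY} S. Zheng, Z. D. Bai and J. Yao. CLT for large dimensional general Fisher matrices and its applications in high-dimensional data analysis. arXiv preprint, 2014.

\end{thebibliography}

\end{document}
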